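\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lem}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theo}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\proofpar}[1]{\par\smallskip\noindent\underline{\emph{#1}}.\ }

\title{Sound Zonotopes for Ridge Regression:\\ A Short Proof from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhu, Feng, Glavic and Salimi that their closed-form zonotope contains every ridge regression model that can be learned from an uncertain dataset. The original proof builds a fixed point of gradient descent in an abstract domain. Ours works with the normal equations of one possible dataset at a time. A single elementary lemma, used twice, shows that the zonotope is sound and that the linear system defining it is solvable. A norm estimate handles weak regularization. The proof needs no iteration, abstract transformers or M-matrix theory. It also corrects the boundary case of the original solvability condition.
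\end{abstract}

\section{Introduction}

This paper concerns ridge regression when the features and labels are known only to lie in a set of \emph{possible datasets}. Each such dataset has its own optimal model. Zhu, Feng, Glavic and Salimi~\cite{zorro} enclose the datasets in a zonotope and compute from it a zonotope of model parameters. Their main result, Theorem~4.2, says that this second zonotope contains all the optimal models. It is the guarantee behind their system \textsc{Zorro}.

Their proof follows the design of the algorithm. They lift gradient descent to zonotopes and show that it stays sound under linearization and order reduction. They define fixed points through joint concretization, and use the convergence of gradient descent to show that a fixed point contains the optima. They then decompose the fixed point equation, solve it for a small learning rate using M-matrices, and split the data when the regularization is too weak.

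The output can be checked without retracing this construction. It is an affine approximation of the optimum plus a box. In each possible dataset, the approximation error solves a linear system. The equations that define the radii of the box imply a weighted diagonal dominance condition for that system, and this condition places its solution in the box.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the theorem for the same zonotope, with arbitrary correlated uncertainty in features and labels (Theorem~\ref{thm:main}). Soundness holds for every invertible transformation matrix and every nonnegative solution of the radius equations. The whole proof is Appendix~\ref{app:proof}, and it invokes no result from the works cited here.
\item We make explicit the conditions under which the algorithm returns an answer. One of them must be a strict inequality, where \cite{zorro} allows equality. Small examples show that none can be dropped (Appendix~\ref{app:examples}).
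\item We also recover the fixed point property of the output by a short calculation (Proposition~\ref{prop:fp}), although the theorem no longer depends on it.
\end{enumerate}

\paragraph{Related Work.}
The closest work is~\cite{zorro}. The algorithm, the regularization threshold, and the idea of splitting the data and diagonalizing each piece are all due to its authors. Meyer et al.~\cite{meyer} earlier treated uncertain labels, and Li~\cite{li} recently used the theorem to bound retraining regret. We know of no proof of it other than the original.

The viewpoint taken here comes from interval analysis, where solutions of uncertain linear systems are routinely enclosed by bounding the residual of an approximate solution~\cite{neumaier,hladik}. An affine function of the parameters plus a box is a \emph{parameterized solution} in the sense of Kolev~\cite{kolev}. Changes of coordinates on both sides of such a system are studied by Skalna and Hlad\'ik~\cite{skalna}, and interval least squares by Shary and Moradi~\cite{shary}. Soundness could be deduced from Ostrowski's bound on inverses~\cite{ostrowski,neumaier} when the matrix of the radius equations is a nonsingular M-matrix. Our argument needs neither that bound nor that restriction.

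Lemma~\ref{lem:box} is not new as a statement. It is the affine case of the Poincar\'e--Miranda theorem~\cite{miranda}, which Moore and Kioustelidis~\cite{mk} used to verify approximate solutions. Frommer et al.~\cite{fls} show that tests of this kind are at least as strong as Moore's fixed point test. We prove the lemma by the textbook nearest-point argument for separating a point from a convex set. What we add is the observation that this lemma replaces both the fixed point theory and the M-matrix theory in~\cite{zorro}.

\section{Notation and Problem Formulation}\label{sec:notation}

Absolute values and inequalities of vectors and matrices are entrywise. We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean or spectral norm.

\subsection{Possible Datasets and Possible Models}

A dataset is a pair $(X,y)\in\R^{n\times d}\times\R^n$. For $\lambda\ge0$, its ridge loss is $L(w)=\frac1n\|Xw-y\|^2+\lambda\|w\|^2$. This loss is convex, so its minimizers are exactly the solutions of the normal equations
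\begin{equation}\label{eq:normal}
\tfrac n2\nabla L(w)=(X^TX+\lambda nI)w-X^Ty=0 .
\end{equation}

\begin{definition}[Possible Models]
For a set $D^\odot$ of datasets, $w^{\odot*}$ is the set of vectors that minimize the ridge loss of some member of $D^\odot$.
\end{definition}

\subsection{Zonotopes}

\begin{definition}[Zonotope and Concretization]
A zonotope $z^\sharp$ is an array of affine functions of finitely many \emph{error symbols}. Its concretization $\gamma(z^\sharp)$ is the set of its values as each symbol ranges over $[-1,1]$.
\end{definition}

The input is any zonotope $D^\sharp=(X^\sharp,y^\sharp)$ with $\gamma(D^\sharp)\supseteq D^\odot$. We call its symbols $\epsilon=(\epsilon_1,\dots,\epsilon_p)$ and write $e\in[-1,1]^p$ for an assignment to them. Separating constant and linear terms gives
\[
X^\sharp=X_R+X_S,\qquad y^\sharp=y_R+y_S,\qquad X_S=\textstyle\sum_{l=1}^p\epsilon_lX_l .
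\]
A symbol may occur in any number of features and labels.

Let $\sigma$ be the minimum over $e\in[-1,1]^p$ of the least eigenvalue of $X^\sharp(e)^TX^\sharp(e)+\lambda nI$. We assume $\sigma>0$. This is automatic for $\lambda>0$, since $\sigma\ge\lambda n$. For $\lambda=0$ it says that every $X^\sharp(e)$ has full column rank, which makes precise the absence of multicollinearity assumed in~\cite[App.~J.2]{zorro}.

\section{Solving Linear Systems Inside a Box}

We need two entrywise operations.

\begin{definition}[Comparison Matrix and Coefficient Sum]
For a real square matrix $B$, let $\cmp{B}$ have diagonal entries $B_{ii}$ and off-diagonal entries $-|B_{ij}|$. For a vector or matrix $P$ of polynomials, let $[P]$ be obtained by replacing each entry with the sum of the absolute values of its coefficients.
\end{definition}

Note that $\cmp{B}$ keeps the signs on the diagonal. For $e\in[-1,1]^p$, the triangle inequality gives
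\begin{equation}\label{eq:triangle}
|P(e)|\le[P],\qquad \cmp{B+C}\ge\cmp{B}-|C| .
\end{equation}

\begin{lem}[Box Lemma]\label{lem:box}
Let $B\in\R^{d\times d}$ and $h,k\in\R^d$. If $k\ge0$ and $|h|\le\cmp{B}k$, then $Bz+h=0$ for some $z$ with $|z|\le k$.
\end{lem}

Intuitively, the variable $z_i$ has enough room to cancel everything else in the $i$th equation, wherever the other variables lie in the box. The matrix may be singular and some radii may be zero. The proof is in Appendix~\ref{app:box}.

\section{Sound Approximation of All Ridge Regression Models}

We now restate the algorithm of~\cite{zorro} in matrix form and then state its correctness.

\paragraph{The Affine Part.}
Put
\[
H=X_R^TX_R+\lambda nI,\qquad E=X_R^TX_S+X_S^TX_R+X_S^TX_S ,
\]
so that the matrix in~\eqref{eq:normal} for the dataset $D^\sharp(e)$ is $H+E(e)$. The algorithm first computes
\begin{equation}\label{eq:affine}
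w_R=H^{-1}X_R^Ty_R,\qquad
w_D=H^{-1}\big(X_S^Ty_R+X_R^Ty_S-(X_R^TX_S+X_S^TX_R)w_R\big).
\end{equation}
The residual of $w_R+w_D$ in the normal equations is the polynomial vector
\[
r=(H+E)(w_R+w_D)-(X^\sharp)^Ty^\sharp .
\]

\paragraph{The Box.}
Given an invertible transformation matrix $A$, put
\begin{equation}\label{eq:Mb}
M=\cmp{AHA^{-1}}-[AEA^{-1}],\qquad b=[Ar].
\end{equation}
Algorithm~1 of~\cite{zorro} solves $Mk=b$ for $k\ge0$ and returns
\begin{equation}\label{eq:output}
w_k^\sharp=w_R+w_D+A^{-1}\diag(k)\,\delta ,
\end{equation}
where $\delta=(\delta_1,\dots,\delta_d)^T$ consists of fresh symbols. To compare with~\cite[App.~I.2]{zorro}, set $(q_{ij})=AX_R^TX_RA^{-1}$, $(c'_{ij})=[AEA^{-1}]$ and $c_{i,0}=\frac2nb_i$. Then $Mk=b$ is the system given there,
\[
(\lambda n+q_{ii}-c'_{ii})k_i-\sum_{j\ne i}(|q_{ij}|+c'_{ij})k_j=\tfrac n2c_{i,0}\qquad(1\le i\le d).
\]
The learning rate, although listed as an input in~\cite{zorro}, does not affect the output. The following proposition explains where the system comes from. It is proved in Appendix~\ref{app:fp} and is not used elsewhere.

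\begin{prop}[Fixed Point Property]\label{prop:fp}
Let the learning rate $\eta>0$ satisfy $\frac{2\eta}{n}(AHA^{-1})_{ii}\le1$ for all $i$, and let $k\ge0$. Up to renaming the fresh symbols, the abstract gradient step of~\cite{zorro} maps $w_k^\sharp$ to $w_{k'}^\sharp$ with $k'=k-\frac{2\eta}{n}(Mk-b)$. In particular, $w_k^\sharp$ is a fixed point if $Mk=b$.
\end{prop}

\paragraph{Splitting.}
The regularization threshold of~\cite{zorro} is
\[
\beta=\lambda-\tfrac1n\min_i\,(M\one)_i .
\]
It does not depend on $\lambda$, and $\lambda>\beta$ means $M\one>0$. For weaker regularization, the detailed version of the algorithm~\cite[App.~K]{zorro} splits the data. Cut $[-1,1]^p$ into $m^p$ equal subcubes. The subcube with center $c$ gives the \emph{piece} $D^\sharp(c+\epsilon/m)$, which is again a zonotope and has its own $H,E,r,M,b$ and $\beta$. As in~\cite[App.~J.2]{zorro}, each piece uses an orthogonal $A$ that makes its $AHA^{-1}$ diagonal. A \emph{join} of zonotopes is any zonotope that contains them all, such as their bounding box.

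\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Abstract Learning} (from~\cite{zorro}). Input: $D^\sharp$, $\lambda$, $A$.
\begin{enumerate}
\item If $\lambda>\beta$, solve $Mk=b$ and return $w_k^\sharp$.
\item Otherwise choose $m$ so that $\lambda>\beta$ on every piece, apply Step~1 to each piece, and return a join of the results.
\end{enumerate}
\end{minipage}}
\end{center}

In~\cite{zorro} the test is $\lambda\ge\beta$. At equality the system may have no solution (Appendix~\ref{app:examples}), so we split in that case too. Whenever it does have a nonnegative solution, part~(a) below covers the resulting output.

\begin{theo}[Correctness of Abstract Learning; {\cite[Theorem~4.2]{zorro}}]\label{thm:main}
Let $D^\odot$, $D^\sharp$ and $\lambda$ be as in Section~\ref{sec:notation}, and let $A$ be invertible. Then Abstract Learning returns a zonotope $w^{\sharp*}$ with
\[
\gamma(w^{\sharp*})\supseteq w^{\odot*}.
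\]
More precisely:
\begin{enumerate}
\item[(a)] Let $k\ge0$ and $Mk\ge b$. For every $e\in[-1,1]^p$, the optimal model of $D^\sharp(e)$ equals $w_k^\sharp(e,\delta)$ for some $\delta\in[-1,1]^d$.
\item[(b)] If $\lambda>\beta$, then $Mk=b$ has exactly one solution, and it is nonnegative.
\item[(c)] Let $s=\sum_l\|X_l\|$ and $\rho=\|X_R\|+s$. If $m>3\sqrt d\,\rho s/\sigma$, then $\lambda>\beta$ on every piece.
\end{enumerate}
\end{theo}

Part~(a) uses the same assignment $e$ for the dataset and its model, so it preserves the correlation between them that \cite{zorro} expresses by joint concretization. Parts~(a) and~(b) also survive when $\sigma=0$, provided $H$ is invertible so that~\eqref{eq:affine} makes sense. The same proof then gives~(a) for every dataset $D^\sharp(e)$ whose optimal model is unique.

\section{Conclusions and Limitations}

The correctness of the closed form in~\cite{zorro} follows from the normal equations and one fact about linear systems on boxes. The proof of soundness never uses the formulas~\eqref{eq:affine}, so it applies equally to any other affine approximation once its residual is recomputed. We have simplified the analysis only. The enclosure is no tighter than before, splitting may still produce exponentially many pieces, and all statements assume exact arithmetic.

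\appendix

\section{Proof of the Main Theorem}\label{app:proof}

\subsection{The Box Lemma}\label{app:box}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $z$ minimize $\|Bz+h\|^2$ over the compact box $|z|\le k$, and put $v=Bz+h$. The point $u$ with $u_i=-k_i\sign(v_i)$ lies in the box, and so does the segment from $z$ to $u$. The derivative of the objective at $z$ along this segment is nonnegative, that is, $v^TB(u-z)\ge0$. Hence
\[
\|v\|^2\le v^T(Bu+h)\le\sum_i|v_i|\Big(-B_{ii}k_i+\sum_{j\ne i}|B_{ij}|k_j+|h_i|\Big)\le0 .\qedhere
\]
\end{proof}

\subsection{Correctness of Abstract Learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the three parts and then combine them.

\proofpar{(a) Soundness}
Fix $e$, and put $B=A(H+E(e))A^{-1}$ and $h=Ar(e)$. By~\eqref{eq:triangle} we have $|h|\le b$ and $M\le\cmp{B}$. Since $k\ge0$,
\[
|h|\le b\le Mk\le\cmp{B}k .
\]
Lemma~\ref{lem:box} gives $z=\diag(k)\delta$ with $\delta\in[-1,1]^d$ and $Bz+h=0$. The vector $w=w_R+w_D(e)+A^{-1}z=w_k^\sharp(e,\delta)$ then satisfies
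\[
(H+E(e))w-X^\sharp(e)^Ty^\sharp(e)=A^{-1}(h+Bz)=0 .
\]
By~\eqref{eq:normal}, it is the optimal model of $D^\sharp(e)$, which is unique because $\sigma>0$.

\proofpar{(b) Solvability}
The off-diagonal entries of $M$ are nonpositive, so $\cmp{M}=M$. Since $M\one>0$, we can choose $t>0$ with $h:=tM\one-b\ge0$. Since $b\ge0$, we have $|h|\le\cmp{M}(t\one)$. Lemma~\ref{lem:box} gives $z$ with $|z|\le t\one$ and $Mz+h=0$. Thus $k=t\one+z$ is nonnegative and solves $Mk=b$. This argument works for every nonnegative right-hand side, so $M$ is onto and the solution is unique.

\proofpar{(c) Splitting}
Consider the piece with center $c$, and put $X_c=X^\sharp(c)$, so that $\|X_c\|\le\rho$. For this piece $AHA^{-1}$ is diagonal with diagonal entries at least $\sigma$, and
\[
E=\tfrac1m(X_c^TX_S+X_S^TX_c)+\tfrac1{m^2}X_S^TX_S ,
\]
where $X_S$ refers to the unsplit data. The norms of the coefficient matrices of $E$ sum to at most $2\rho s/m+s^2/m^2\le3\rho s/m$. Conjugation by the orthogonal matrix $A$ preserves these norms. The absolute values in a row of a $d\times d$ matrix sum to at most $\sqrt d$ times its norm. Therefore
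\[
M\one\ge\big(\sigma-3\sqrt d\,\rho s/m\big)\one>0 .
\]

\proofpar{Conclusion}
By~(b) and~(c), every step of the algorithm can be carried out. Each member of $D^\odot$ is a value of $D^\sharp$ and, if the data are split, a value of some piece. By~(a), its optimal model lies in the zonotope computed for $D^\sharp$ or for that piece, and hence in the output.
\end{proof}

\section{The Output Is a Fixed Point}\label{app:fp}

The abstract gradient step of~\cite{zorro} is $w^\sharp\mapsto\mathbf R\big(w^\sharp-\mathbf L(\eta\nabla L(w^\sharp))\big)$. The linearization $\mathbf L$ replaces each distinct monomial of degree at least two by a fresh symbol. The order reduction $\mathbf R$ keeps the constant term and the terms in $\epsilon$. It replaces the sum $N$ of all other terms by $A^{-1}\diag([AN])\delta'$, where $\delta'$ consists of fresh symbols.

\begin{proof}[Proof of Proposition~\ref{prop:fp}]
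Put $\tau=2\eta/n$ and $K=\diag(k)$. Then $\eta\nabla L(w_k^\sharp)=\tau\big(r+(H+E)A^{-1}K\delta\big)$. The equations~\eqref{eq:affine} say exactly that $r$ has no constant or linear terms, and $E$ has no constant term. So the step leaves $w_R+w_D$ unchanged, and the remaining terms satisfy
\[
AN=(I-\tau AHA^{-1})K\delta-\tau\,\mathbf L\big(AEA^{-1}K\delta+Ar\big).
\]
The three summands involve monomials of the forms $\delta_j$, $\epsilon^\nu\delta_j$ and $\epsilon^\nu$ with $\nu\ne0$, so no two of them share a monomial. The bound on $\eta$ gives $|I-\tau AHA^{-1}|=I-\tau\cmp{AHA^{-1}}$. Hence
\[
[AN]=\big(I-\tau\cmp{AHA^{-1}}\big)k+\tau[AEA^{-1}]k+\tau b=k-\tau(Mk-b).\qedhere
\]
\end{proof}

\section{Examples Showing That the Conditions Are Needed}\label{app:examples}

\paragraph{The Threshold Must Be Strict.}
Take $n=d=1$, $X^\sharp=\epsilon$, $y^\sharp=1$ and $A=\lambda=1$. Then $H=1$, $E=\epsilon^2$, $w_R=0$, $w_D=\epsilon$ and $r=\epsilon^3$. Thus $M=0$, $b=1$ and $\lambda=\beta$, and $Mk=b$ has no solution. The solvability claim of~\cite[App.~I.2]{zorro} therefore fails at equality. The example also shows that the algorithm cannot always do without splitting.

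\paragraph{Full Rank Is Needed Without Regularization.}
With the same data and $\lambda=0$, the optimal model for $e\ne0$ is $1/e$. These models form an unbounded set, so no zonotope contains them.

\paragraph{The Pieces Cannot Use an Arbitrary Transformation.}
Take $n=1$, $d=3$, $X^\sharp=(2+\epsilon)\one^T$, $y^\sharp=1$ and $\lambda=1$, and suppose that every piece uses $A=I$. A piece has central feature row $x\one^T$ with $x>1$, so each column of its $M$ sums to at most $1-x^2<0$. As $b\ge0$, the only possible nonnegative solution of $Mk=b$ is $k=0$. By Theorem~\ref{thm:main}(a), the optimal model would then be affine on the piece. But the optimal model for the row $t\one^T$ is $\frac{t}{3t^2+1}\one$, which is not affine on any interval. So no piece has a nonnegative solution, however fine the split.

\end{document}
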